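# Strong convergence of viscosity subgradient extragradient methods for quasimonotone variational inequalities under a zero-length condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the viscosity-type and inertial subgradient extragradient methods of ur Rehman et al., with their original parameters, for a Lipschitz continuous quasimonotone operator in a real Hilbert space. The operator may vanish on the feasible set and need not be weakly continuous. If a Minty solution exists, we prove that weak convergence of the iterates already implies strong convergence to a solution. We also prove that every bounded run converges strongly to a solution, provided that the non-Minty asymptotic solutions form a set of zero length. Asymptotic solutions are weak limits of approximate solutions; for a weakly continuous operator they are just the solutions. Under the zero-length condition, all runs are bounded if a Minty solution exists or the feasible set is bounded. A planar example shows that zero length cannot be replaced by any positive bound on the length, and that the original convergence theorems need an additional hypothesis.

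**Keywords:** variational inequality problem, subgradient extragradient method, viscosity method, quasimonotone operator, Minty solution, strong convergence

**MSC 2020:** 47H05, 47J20, 47J25, 65K15

## 1 Introduction

This article concerns the strong convergence of projection methods for the *variational inequality problem* (VIP) with a quasimonotone operator. Let $\mathcal M$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal K:\mathcal E\to\mathcal E$. The problem reads:

$$\text{Find } r^*\in\mathcal M\ \text{ such that }\ \langle\mathcal K(r^*),y-r^*\rangle\ge0,\quad\forall y\in\mathcal M.\tag{VIP}$$

We denote its solution set by $S$, and the set of *Minty solutions* by

$$S_D=\{p\in\mathcal M:\langle\mathcal K(y),y-p\rangle\ge0,\ \forall y\in\mathcal M\}.$$

Two conditions are assumed throughout.

**(C1)** $\mathcal K$ is *quasimonotone* on $\mathcal M$:
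$$\langle\mathcal K(x),y-x\rangle>0\ \Rightarrow\ \langle\mathcal K(y),y-x\rangle\ge0,\quad\forall x,y\in\mathcal M.$$

**(C2)** $\mathcal K$ is *Lipschitz continuous* on $\mathcal E$, with a constant $L>0$ that need not be known.

The set $S_D$ is closed, convex and contained in $S$. The inclusion can be strict: if $\mathcal K(x)=x^2$ on $\mathcal M=[-1,1]$, then $S_D=\{-1\}$ and $S=\{-1,0\}$. Such non-Minty solutions do not occur for pseudomonotone operators, and they are the main difficulty of the quasimonotone case.

The extragradient method of Korpelevich [8] projects twice onto $\mathcal M$ in each iteration. Tseng [15] replaced the second projection by an explicit correction. Censor et al. [5] replaced it by the projection onto a half-space $\mathcal E_n\supset\mathcal M$:

$$y_n=P_{\mathcal M}[u_n-\rho\mathcal K(u_n)],\qquad u_{n+1}=P_{\mathcal E_n}[u_n-\rho\mathcal K(y_n)].\tag{1}$$

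For solvable monotone problems these methods converge weakly. The usual way to obtain strong convergence is to add the anchoring step of Halpern [7] or the viscosity step of Moudafi [12].

Ur Rehman et al. [16] combined (1) with such steps and with self-adaptive step sizes. Their Theorems 3.5–3.8 assert strong convergence whenever $S\neq\emptyset$ and $\mathcal K$ is quasimonotone, Lipschitz continuous and sequentially weakly continuous. Their argument applies to a point of $S$ an estimate that relies on the Minty inequality. Example 4.2 below shows that the assertions fail in this generality, even when $S_D\ne\emptyset$.

The closest results known to us assume $S_D\neq\emptyset$, a form of weak continuity, and a restriction on the zeros of $\mathcal K$. Liu and Yang [10] proved weak convergence of Tseng's method when $\mathcal K$ has finitely many zeros in $\mathcal M\setminus S_D$. Wang et al. [17] allowed infinitely many such zeros if they are uniformly separated by weak neighborhoods, and obtained strong convergence under a further growth condition along the iterates. Alakoya et al. [1] proved strong convergence of viscosity-type methods when $\mathcal K$ has no zero in $\mathcal M$; see also [9,13] for related schemes. The method of Ye and He [18] in $\mathbb R^d$ needs no restriction on the zeros, but it projects onto the intersection of $\mathcal M$ with a growing number of half-spaces. A double projection method in Banach spaces is studied in [19].

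The arguments of [10,17] use the fact that the distance from the iterates to a Minty solution is eventually nonincreasing. A viscosity step destroys this property: near non-Minty solutions it can move the iterates away from $S_D$. Our purpose is to determine when the methods of [16] converge in spite of this.

Let $Z$ be the set of weak limits of approximate solutions that do not belong to $S_D$ (Definition 2.3). If $\mathcal K$ is sequentially weakly continuous, then $Z=S\setminus S_D$. Some of our results use the following condition.

**(C3)** $Z$ has *zero length*, that is, zero one-dimensional Hausdorff measure.

Every countable set and many Cantor sets have zero length, and no separation of their points is required. Under (C1) and (C2), we prove the following for all four methods of [16].

1. If $S_D\neq\emptyset$, the iterates converge strongly to a solution if and only if they converge weakly. Both are equivalent to their weak cluster points in $Z$ forming a set of zero length (Theorem 3.9).
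2. Under (C3), the iterates converge strongly to a solution if and only if they are bounded. They are bounded if $S_D\neq\emptyset$ or $\mathcal M$ is bounded (Theorem 3.10).
3. For every permitted sequence of viscosity parameters, convergence can fail in $\mathbb R^2$ when $S_D\ne\emptyset$ and $Z$ is an arbitrarily short segment (Example 4.2).

Section 2 collects the preliminaries. Section 3 states the methods and proves the convergence theorems. Section 4 contains examples, and Section 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto a nonempty closed convex set $C$. Closed convex sets are weakly closed. A bounded sequence lies in a closed ball of a separable closed subspace, and such a ball is weakly compact and weakly metrizable.

A set $A\subset\mathcal E$ has zero length if, for every $\varepsilon>0$, it can be covered by countably many sets whose diameters have sum less than $\varepsilon$. In this case $F(A)$ is Lebesgue null for every Lipschitz function $F:\mathcal E\to\mathbb R$. We use this for continuous affine functions and for $F=\|\cdot-p\|$.

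**Lemma 2.1.** [3] *For $x\in\mathcal E$ and $q\in C$,*
$$\langle x-P_Cx,q-P_Cx\rangle\le0\quad\text{and}\quad\|P_Cx-q\|^2\le\|x-q\|^2-\|x-P_Cx\|^2.$$

**Lemma 2.2.** [6] *Let $\emptyset\ne Y\subset\mathcal E$, and let $H(y)\subset\mathcal E$ be weakly compact for each $y\in Y$. Suppose that $\operatorname{conv}\{a_1,\dots,a_m\}\subset\bigcup_iH(a_i)$ for all finite families $a_1,\dots,a_m\in Y$. Then $\bigcap_{y\in Y}H(y)\neq\emptyset$.*

The next notion is modeled on Reich's asymptotic fixed points [14].

**Definition 2.3.** A point $z$ is an *asymptotic solution* if there are $y_k\in\mathcal M$ and $v_k\in\mathcal E$ such that $y_k\rightharpoonup z$, $\|v_k\|\to0$ and

$$\langle\mathcal K(y_k)-v_k,y-y_k\rangle\ge0,\quad\forall y\in\mathcal M.\tag{2}$$

The set of asymptotic solutions is denoted by $\widehat S$, and $Z=\widehat S\setminus S_D$.

Clearly $S\subset\widehat S\subset\mathcal M$. The following variant of [10, Lemma 3.3] identifies $Z$ under the continuity assumptions of earlier work.

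**Lemma 2.4.** *We have $Z=S\setminus S_D$ in each of the following cases:*

(i) *$\mathcal K$ is sequentially weakly continuous on $\mathcal M$ (in particular, if $\dim\mathcal E<\infty$);*

(ii) *$\mathcal K$ is quasimonotone on $\mathcal E$, and $\|\mathcal K(z)\|\le\liminf_k\|\mathcal K(y_k)\|$ whenever $\mathcal M\ni y_k\rightharpoonup z$.*

*In case (ii), $\mathcal K$ vanishes on $Z$.*

**Proof.** Let $z\in Z$, with $y_k,v_k$ as in (2). We must show that $z\in S$. Since $z\notin S_D$, there is $a\in\mathcal M$ with $\langle\mathcal K(a),z-a\rangle>0$. As $\{y_k\}$ is bounded and $\mathcal K$ is continuous, there are $\delta>0$ and $k_0$ such that $\langle\mathcal K(b),y_k-b\rangle>0$ for $\|b-a\|\le\delta$ and $k\ge k_0$.

Take such a point $b$, with $b\in\mathcal M$ in case (i). Quasimonotonicity gives $\langle\mathcal K(y_k),y_k-b\rangle\ge0$. Together with (2), this yields

$$\langle\mathcal K(y_k),b-a\rangle\le\langle\mathcal K(y_k),y_k-a\rangle\le\langle v_k,y_k-a\rangle\to0.$$

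In case (ii), taking the supremum over $b$ gives $\|\mathcal K(y_k)\|\to0$, so $\mathcal K(z)=0$.

In case (i), the same estimate holds with $a$ and $b$ exchanged. Hence $\langle\mathcal K(z),b-a\rangle=0$ for all $b\in\mathcal M$ near $a$, and by convexity for all $b\in\mathcal M$. Thus $z\in S$. □

## 3 Main results

We first recall the methods of [16]. Let $g:\mathcal E\to\mathcal E$ be a contraction with constant $\xi\in[0,1)$.

---

**Algorithm 1** (Viscosity-type subgradient extragradient method)

**Step 0:** Choose $u_1\in\mathcal M$, $\rho_1>0$, $\mu\in(0,1)$ and a summable sequence $\varphi_n\ge0$. Choose $\gamma_n\in(0,1)$ with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.

**Step 1:** Put $x_n=u_n$.

**Step 2:** Compute $y_n=P_{\mathcal M}(x_n-\rho_n\mathcal K(x_n))$ and $t_n=P_{\mathcal E_n}(x_n-\rho_n\mathcal K(y_n))$, where
$$\mathcal E_n=\{z\in\mathcal E:\langle x_n-\rho_n\mathcal K(x_n)-y_n,z-y_n\rangle\le0\}.$$

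**Step 3:** Put $u_{n+1}=\gamma_ng(u_n)+(1-\gamma_n)t_n$.

**Step 4:** Put
$$\rho_{n+1}=\min\Big\{\rho_n+\varphi_n,\ \frac{\mu\|x_n-y_n\|}{\|\mathcal K(x_n)-\mathcal K(y_n)\|}\Big\},$$
where the quotient is $+\infty$ if its denominator vanishes. Increase $n$ and return to Step 1.

---

**Algorithm 2** (Inertial subgradient extragradient method)

Choose in addition $u_0\in\mathcal M$ and $\varepsilon_n>0$ with $\varepsilon_n/\gamma_n\to0$. Replace Steps 1 and 3 as follows.

**Step 1:** Choose $\chi_n\ge0$ with $\chi_n\|u_n-u_{n-1}\|\le\varepsilon_n$, and put $x_n=(1-\gamma_n)[u_n+\chi_n(u_n-u_{n-1})]$.

**Step 3:** Put $u_{n+1}=t_n$.

---

These schemes contain Algorithms 3 and 4 of [16] and, for $\varphi_n\equiv0$, Algorithms 1 and 2 there. If $x_n=y_n$, then $x_n\in S$ and one may stop. We omit this test and study the infinite sequence.

*For Algorithm 2 we always set $g=0$.* Both methods then satisfy

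$$x_{n+1}=\beta_ng(x_n)+(1-\beta_n)t_n+e_n,\qquad\|e_n\|=o(\beta_n).\tag{3}$$

For Algorithm 1, $\beta_n=\gamma_n$ and $e_n=0$. For Algorithm 2, $\beta_n=\gamma_{n+1}$ and $e_n=(1-\gamma_{n+1})\chi_{n+1}(u_{n+1}-u_n)$. In the latter case $\|x_n-(1-\gamma_n)u_n\|\le\varepsilon_n$. Hence $\{u_n\}$ is bounded if and only if $\{x_n\}$ is, and then $\|x_n-u_n\|\to0$. It therefore suffices to study $\{x_n\}$.

We use the notation
$$d_n=\|x_n-y_n\|+\|t_n-y_n\|,\qquad\Phi_q(x)=\|x-q\|^2,\qquad\Delta_nF=F(x_{n+1})-F(x_n).$$

A point $q\in\mathcal M$ is *admissible at step $n$* if $\langle\mathcal K(y_n),y_n-q\rangle\ge0$. A Minty solution is admissible at every step. We denote by $\Omega$ the set of weak limits of subsequences of $\{x_n\}$ along which $d_n\to0$.

The first three lemmas are standard estimates (compare [5,10,16]), written for an arbitrary admissible point.

**Lemma 3.1.** *The sequence $\{\rho_n\}$ has a positive limit.*

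**Proof.** By (C2) and induction, $\rho_n\ge\min\{\rho_1,\mu/L\}$. Moreover, $\rho_n+\sum_{k\ge n}\varphi_k$ is nonincreasing. □

**Lemma 3.2.** *Let $\kappa=(1-\mu)/8$. There is $n_0$ such that, whenever $q$ is admissible at a step $n\ge n_0$,*

$$\|t_n-q\|^2\le\|x_n-q\|^2-2\kappa d_n^2.\tag{4}$$

*If $S_D\neq\emptyset$, then $\{x_n\}$ is bounded.*

**Proof.** Since $q\in\mathcal M\subset\mathcal E_n$, Lemma 2.1 gives

$$\begin{aligned}\|t_n-q\|^2&\le\|x_n-q\|^2-\|x_n-t_n\|^2+2\rho_n\langle\mathcal K(y_n),q-t_n\rangle\\&=\|x_n-q\|^2-\|x_n-y_n\|^2-\|t_n-y_n\|^2\\&\quad+2\langle x_n-\rho_n\mathcal K(y_n)-y_n,t_n-y_n\rangle-2\rho_n\langle\mathcal K(y_n),y_n-q\rangle.\end{aligned}$$

Put $\theta_n=\mu\rho_n/\rho_{n+1}$, so that $\theta_n\to\mu$. From $t_n\in\mathcal E_n$ and Step 4,

$$\begin{aligned}2\langle x_n-\rho_n\mathcal K(y_n)-y_n,t_n-y_n\rangle&\le2\rho_n\langle\mathcal K(x_n)-\mathcal K(y_n),t_n-y_n\rangle\\&\le\theta_n\big(\|x_n-y_n\|^2+\|t_n-y_n\|^2\big).\end{aligned}$$

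Since $\|x_n-y_n\|^2+\|t_n-y_n\|^2\ge d_n^2/2$, inequality (4) holds as soon as $1-\theta_n\ge(1-\mu)/2$.

For $p\in S_D$ and $n\ge n_0$, relations (3) and (4) give
$$\|x_{n+1}-p\|\le(1-(1-\xi)\beta_n)\|x_n-p\|+C\beta_n$$
with a constant $C$. By induction, $\|x_n-p\|\le\max\{\|x_{n_0}-p\|,C/(1-\xi)\}$. □

**Lemma 3.3.** *Let $\{x_n\}$ be bounded. Then the following statements hold.*

(i) *The sequences $\{y_n\}$ and $\{t_n\}$ are bounded, and $\|x_{n+1}-x_n\|\le d_n+O(\beta_n)$.*

(ii) *$\Omega\subset\widehat S$. If $x_n\to z$ strongly and $d_n\to0$, then $z\in S$.*

(iii) *For each $q\in\mathcal M$ there is a sequence $\sigma_n\to0$ such that, whenever $q$ is admissible at a step $n\ge n_0$,*

$$\begin{aligned}\Delta_n\Phi_q+\kappa d_n^2&\le2\beta_n\big(\langle g(x_n)-x_n,x_n-q\rangle+\sigma_n\big)\\&\le2\beta_n\big(G_q(x_n)+\sigma_n\big),\end{aligned}\tag{5}$$

*where $G_q(x)=\langle g(q)-q,x-q\rangle-(1-\xi)\Phi_q(x)$.*

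**Proof.** (i) The sequence $\{y_n\}$ is bounded by (C2) and Lemma 3.1. As $y_n\in\mathcal E_n$, we have $\|t_n-y_n\|\le\|x_n-\rho_n\mathcal K(y_n)-y_n\|$, so $\{t_n\}$ is bounded too. The last estimate follows from (3).

(ii) By Lemma 2.1, $y_n$ satisfies (2) with
$$v_n=\mathcal K(y_n)-\mathcal K(x_n)+(x_n-y_n)/\rho_n,$$
and $\|v_n\|=O(d_n)$. This gives $\Omega\subset\widehat S$. In the case of strong convergence we can pass to the limit in (2).

(iii) By (3) and boundedness,
$$\Phi_q(x_{n+1})=\Phi_q(t_n)+2\beta_n\langle g(x_n)-t_n,t_n-q\rangle+o(\beta_n).$$
Replacing $t_n$ by $x_n$ in the inner product changes the right side by at most $2C\beta_nd_n\le\kappa d_n^2+C^2\beta_n^2/\kappa$, for some constant $C$. Now (4) gives the first inequality in (5). The second follows from $\langle g(x)-g(q),x-q\rangle\le\xi\Phi_q(x)$. □

The next lemma takes the place of weak continuity in our analysis. The device of averaging the quasimonotonicity inequality over finitely many points comes from Aussel and Hadjisavvas [2].

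**Lemma 3.4.** *For every $z\in\mathcal M$ and $\varepsilon>0$, there are $q\in\mathcal M$ with $\|q-z\|<\varepsilon$ and a weakly open set $U\ni z$ such that*

$$\langle\mathcal K(y),y-q\rangle\ge0,\quad\forall y\in U\cap\mathcal M.\tag{6}$$

**Proof.** Let $Q=\{a\in\mathcal M:\langle\mathcal K(a),z-a\rangle>0\}$. If $z\notin\overline{\operatorname{conv}}\,Q$, take $q=z$ and $U=\mathcal E\setminus\overline{\operatorname{conv}}\,Q$.

Otherwise, choose a convex combination $q=\sum_{i=1}^m\lambda_ia_i$ of points of $Q$ with $\|q-z\|<\varepsilon$. The set
$$U=\{y:\langle\mathcal K(a_i),y-a_i\rangle>0,\ i=1,\dots,m\}$$
is weakly open and contains $z$. For $y\in U\cap\mathcal M$, condition (C1) gives $\langle\mathcal K(y),y-a_i\rangle\ge0$ for all $i$. Multiplying by $\lambda_i$ and summing proves (6). □

This provides a decreasing quantity wherever the iterates are close to a point weakly but not in norm.

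**Lemma 3.5.** *Let $\{x_n\}$ be bounded, let $p,z\in\mathcal M$, and let $c>\Phi_p(z)$. There are $q\in\mathcal M$ and a weakly open set $U\ni z$ with the following property. If*
$$x_n\rightharpoonup w\in U,\qquad d_n\to0,\qquad\Phi_p(x_n)\to c$$
*along a subsequence, then there is $\nu>0$ such that $\Delta_n\Phi_q\le-\nu\beta_n$ for all large $n$ in that subsequence.*

**Proof.** The function $\Lambda_q=G_q+(1-\xi)\Phi_p$ is continuous and affine, because its quadratic terms cancel. As $q\to z$, we have $\Lambda_q(z)\to(1-\xi)\Phi_p(z)<(1-\xi)c$. By Lemma 3.4, we can choose $q$ and $U$ satisfying (6) and $\Lambda_q(z)<(1-\xi)c$. Shrink $U$ so that $\Lambda_q<(1-\xi)c$ on $U$.

Along the given subsequence $y_n\rightharpoonup w$, so $q$ is eventually admissible. Also $G_q(x_n)\to\Lambda_q(w)-(1-\xi)c<0$. The claim follows from (5). □

For $p\in\mathcal M$, define the weakly open set
$$O_p=\{z\in\mathcal E:\langle g(p)-p,z-p\rangle>0\}.$$
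The next two lemmas use the following hypothesis.

**(H)** *The sequence $\{x_n\}$ is bounded, $p\in\mathcal M$ is admissible at every step, and $\Omega\cap O_p$ has zero length.*

Lemma 3.6 is the central step. As in Maingé [11], we examine the indices at which a distance increases. Choosing a level that avoids a thin set of critical values is familiar from stochastic approximation [4]. In infinite dimensions this choice is not enough, because $\Phi_p$ is not weakly continuous. We therefore patch $\Phi_p$ together with finitely many functions $\Phi_q$ from Lemma 3.5.

**Lemma 3.6.** *Under* (H), *the sequence $\{\Phi_p(x_n)\}$ converges.*

**Proof.** Write $\Phi_n=\Phi_p(x_n)$ and $\Omega^+=\Omega\cap O_p$. By (5), there is $C$ such that

$$\Phi_{n+1}-\Phi_n\le-\kappa d_n^2+C\beta_n,\qquad n\ge n_0.\tag{7}$$

Suppose that $\liminf\Phi_n<\limsup\Phi_n$. The set $\{\|z-p\|:z\in\Omega^+\}$ is null. Hence we can choose $c\notin\Phi_p(\Omega^+)$ strictly between these two limits. In particular, $c>0$.

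*Step 1: Rising indices.* Call $n$ *rising* if $\Phi_{n+1}>\Phi_n$. By (5), along the rising indices we have

$$d_n\to0\quad\text{and}\quad\liminf G_p(x_n)\ge0.\tag{8}$$

Let $A$ be the set of weak limits of $\{x_n\}$ along sequences of rising indices with $\Phi_n\to c$. It is weakly compact, being the slice at $c$ of the cluster set of $\{(x_n,\Phi_n)\}_{n\text{ rising}}$ in a compact metrizable space.

By (8), every $z\in A$ lies in $\Omega$ and satisfies $\langle g(p)-p,z-p\rangle\ge(1-\xi)c>0$. Thus $A\subset\Omega^+$. Weak lower semicontinuity gives $\Phi_p\le c$ on $A$, and the choice of $c$ then gives $\Phi_p<c$ on $A$.

*Step 2: A finite partition.* For $z\in A$, take $q$ and $U$ from Lemma 3.5, and shrink $U$ so that $U\subset O_p$. There are finitely many vectors $a_i$ such that, for all small $\tau>0$,
$$W'=\{x:\langle a_i,x-z\rangle\le\tau\text{ for all }i\}\subset U.$$
Choose such a $\tau$ outside the null set $\bigcup_i\{\langle a_i,w-z\rangle:w\in\Omega^+\}$, and put
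$$W=\{x:\langle a_i,x-z\rangle<\tau\text{ for all }i\}.$$
Then $W'\setminus W$ does not meet $\Omega$. So each point of $\Omega$ lies in one of the weakly open sets $W$ and $\mathcal E\setminus W'$.

Cover $A$ by finitely many such sets $W_1,\dots,W_N$, with associated $q_j$, $U_j$ and $W_j'$. Let $j(x)$ be the least $j$ with $x\in W_j$, and let $j(x)=0$ if there is none. By construction, $j(\cdot)$ is constant on a weak neighborhood of each point of $\Omega$.

*Step 3: Steps with small $d_n$.* Put $q_0=p$. We claim that there is $\varepsilon>0$ such that, for all large $n$ with $d_n<\varepsilon$ and $|\Phi_n-c|<\varepsilon$,

$$j(x_{n+1})=j(x_n)\quad\text{and}\quad\Delta_n\Phi_{q_{j(x_n)}}\le0.\tag{9}$$

Otherwise, (9) fails along a subsequence with $d_n\to0$, $\Phi_n\to c$ and $x_n\rightharpoonup w\in\Omega$. By Lemma 3.3(i), also $x_{n+1}\rightharpoonup w$. Hence eventually $j(x_n)=j(x_{n+1})=j(w)$, and it is the inequality in (9) that fails.

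If $j(w)\ge1$, then $w\in U_{j(w)}$, and the failure contradicts Lemma 3.5. If $j(w)=0$, the failure means that these indices are rising. Then $w\in A\subset\bigcup_jW_j$, which contradicts $j(w)=0$. This proves the claim.

Decrease $\varepsilon$ so that $\liminf\Phi_n<c-\varepsilon$ and $c+\varepsilon<\limsup\Phi_n$.

*Step 4: A modified distance.* Fix $0<\eta<\min\{\varepsilon,\kappa\varepsilon^2/2\}$. For $1\le j\le N$, the function $\ell_j=\Phi_p-\Phi_{q_j}$ is continuous and affine. So $\ell_j(\Omega^+)$ lies in an open set $I_j\subset\mathbb R$ of Lebesgue measure $|I_j|<\eta$. Define $\omega_j(s)=|I_j\cap(-\infty,s]|$ and

$$h(x)=\begin{cases}\Phi_p(x)-\omega_j(\ell_j(x))&\text{if }j(x)=j\ge1,\\ \Phi_p(x)&\text{if }j(x)=0.\end{cases}$$

Then $\Phi_p-\eta\le h\le\Phi_p$. We show that

$$\Delta_nh\le0\quad\text{for all large }n\text{ with }|\Phi_n-c|<\varepsilon.\tag{10}$$

If $d_n\ge\varepsilon$, then (7) gives $\Delta_nh\le-\kappa\varepsilon^2+C\beta_n+\eta$, which is negative for large $n$. If $d_n<\varepsilon$ and $j(x_n)=0$, then (10) follows from (9).

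It remains to treat $d_n<\varepsilon$ and $j=j(x_n)\ge1$. By (9), $j(x_{n+1})=j$ and $\Delta_n\Phi_{q_j}\le0$. Since $\omega_j$ is nondecreasing and 1-Lipschitz, we have $\Delta_n(\omega_j\circ\ell_j)=\lambda_n\Delta_n\ell_j$ for some $\lambda_n\in[0,1]$. Therefore

$$\Delta_nh=(1-\lambda_n)\Delta_n\Phi_p+\lambda_n\Delta_n\Phi_{q_j}.\tag{11}$$

If $n$ is not rising, both terms are nonpositive.

For all large rising $n$ with $j(x_n)=j$, the interval with endpoints $\ell_j(x_n)$ and $\ell_j(x_{n+1})$ lies in $I_j$. Indeed, by (8), every infinite set of such indices contains a subsequence along which $x_n$ and $x_{n+1}$ converge weakly to a point $w\in\Omega\cap W_j'\subset\Omega^+$. Both endpoints then tend to $\ell_j(w)$, which lies in the open set $I_j$. For these $n$ we can therefore take $\lambda_n=1$ in (11). This proves (10).

*Step 5: Contradiction.* There are arbitrarily large $m<m'$ such that
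$$\Phi_m\le c-\varepsilon,\qquad\Phi_{m'}\ge c+\varepsilon,\qquad|\Phi_n-c|<\varepsilon\ \text{ for }m<n<m'.$$
For large $m$, inequality (7) gives $\Phi_{m+1}\le c$. By (10),
$$c+\varepsilon-\eta\le h(x_{m'})\le h(x_{m+1})\le c.$$
This contradicts $\eta<\varepsilon$. □

**Lemma 3.7.** *Under* (H), *the sequence $\{x_n\}$ converges strongly to a point $r^*\in S$, and either $r^*=p$ or $r^*\in O_p$.*

**Proof.** By Lemma 3.6, $\Phi_p(x_n)\to c$ for some $c\ge0$. Then (7) gives $d_n\to0$. Hence $\|x_{n+1}-x_n\|\to0$, and $\Omega$ is the set of all weak cluster points of $\{x_n\}$.

**Case 1:** $\Omega\cap O_p=\emptyset$. Then $\limsup G_p(x_n)\le-(1-\xi)c$. If $c>0$, inequality (5) and $\sum\beta_n=\infty$ would give $\Phi_p(x_n)\to-\infty$. Thus $c=0$ and $x_n\to p$.

**Case 2:** $\Omega\cap O_p\ne\emptyset$. For each continuous affine function $\ell$, the real sequence $\{\ell(x_n)\}$ is bounded and its increments tend to zero. Its cluster set $\ell(\Omega)$ is therefore an interval.

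For $\ell=\langle g(p)-p,\cdot-p\rangle$, this interval meets $(0,\infty)$ in the nonempty null set $\ell(\Omega\cap O_p)$. So it is a single positive number, and $\Omega\subset O_p$. Consequently $\Omega$ has zero length, and $\ell(\Omega)$ is a single point for every $\ell$. Hence $x_n\rightharpoonup z$ for some $z\in O_p\cap\mathcal M$.

We have $\Phi_p(z)\le c$. If this inequality were strict, Lemma 3.5 would give $q$ and $\nu>0$ with $\Delta_n\Phi_q\le-\nu\beta_n$ for all large $n$. This is impossible, since $\Phi_q\ge0$ and $\sum\beta_n=\infty$. Thus $\|x_n-p\|\to\|z-p\|$, which together with weak convergence gives $x_n\to z$.

In both cases the limit belongs to $S$ by Lemma 3.3(ii). □

The last lemma supplies the point $p$ when no Minty solution is given. Its proof follows the argument of [2].

**Lemma 3.8.** *Assume* (C3), *and let $Y\subset\mathcal M$ be nonempty, bounded, closed and convex. There is $p\in\mathcal M$ with $\langle\mathcal K(y),y-p\rangle\ge0$ for all $y\in Y$.*

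**Proof.** We may assume $S_D=\emptyset$. Then $S\subset Z$, so $S$ contains no nondegenerate segment. It suffices to apply Lemma 2.2 to the weakly compact sets
$$H(y)=\{x\in Y:\langle\mathcal K(y),y-x\rangle\ge0\},\qquad y\in Y.$$

Suppose that its covering hypothesis fails. Then there are $a_i\in Y$ and $x\in\operatorname{conv}\{a_1,\dots,a_m\}$ with $\langle\mathcal K(a_i),x-a_i\rangle>0$ for all $i$. In particular $x\ne a_1$. The same strict inequalities hold at every $x'\in[x,a_1]$ close to $x$.

Fix such an $x'$ and any $y\in\mathcal M$. For small $s>0$, the inequalities also hold at $x_s=x'+s(y-x')$. By (C1), $\langle\mathcal K(x_s),x_s-a_i\rangle\ge0$ for all $i$. Since $x'$ is a convex combination of the $a_i$, we obtain $\langle\mathcal K(x_s),y-x'\rangle\ge0$. Letting $s\to0$ shows that $x'\in S$. So $S$ contains a nondegenerate segment, a contradiction. □

**Theorem 3.9.** *Assume* (C1), (C2) *and $S_D\ne\emptyset$. Let $\{u_n\}$ be generated by Algorithm 1 or 2, and let $p$ be the unique fixed point of $P_{S_D}\circ g$. Then $\{u_n\}$ is bounded, and the following statements are equivalent:*

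(a) *$\{u_n\}$ converges strongly to a point $r^*\in S$;*

(b) *$\{u_n\}$ converges weakly;*

(c) *the weak cluster points of $\{u_n\}$ in $Z$ form a set of zero length;*

(d) *the weak cluster points of $\{u_n\}$ in $Z\cap O_p$ form a set of zero length.*

*In that case, either $r^*=p$ or $r^*\in(S\setminus S_D)\cap O_p$, and*

$$\langle g(r^*)-r^*,q-r^*\rangle\le0,\quad\forall q\in S_D.\tag{12}$$

*In particular, the limit of Algorithm 2 satisfies $\|r^*\|\le\|q\|$ for all $q\in S_D$.*

**Proof.** Boundedness follows from Lemma 3.2. The implications (a)⇒(b)⇒(c)⇒(d) are clear.

Assume (d). By Lemma 2.1, $O_p\cap S_D=\emptyset$. By Lemma 3.3(ii), the set $\Omega\cap O_p$ therefore consists of weak cluster points lying in $Z\cap O_p$. So (H) holds, and Lemma 3.7 gives (a) and the alternative for $r^*$.

Let $q\in S_D$. If $\langle g(r^*)-r^*,r^*-q\rangle<0$, the first inequality in (5) would force $\Phi_q(x_n)\to-\infty$. This proves (12). For $g=0$, it gives $\|r^*\|^2\le\langle r^*,q\rangle$. □

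**Theorem 3.10.** *Assume* (C1)–(C3), *and let $\{u_n\}$ be generated by Algorithm 1 or 2. Then $\{u_n\}$ converges strongly to a solution of* (VIP) *if and only if it is bounded. This is always the case if $S_D\neq\emptyset$ or $\mathcal M$ is bounded.*

**Proof.** If $S_D\ne\emptyset$, apply Theorem 3.9. If $\mathcal M$ is bounded, Lemma 3.8 with $Y=\mathcal M$ shows that $S_D\neq\emptyset$.

Now let $S_D=\emptyset$ and let $\{u_n\}$ be bounded. Lemma 3.8 with $Y=\overline{\operatorname{conv}}\{y_n:n\ge1\}$ gives a point $p$ that is admissible at every step. Moreover, $\Omega\subset\widehat S=Z$ has zero length. So (H) holds and Lemma 3.7 applies. Conversely, every convergent sequence is bounded. □

Combining both theorems with Lemma 2.4 gives the following statement in the settings of [1,16,17].

**Corollary 3.11.** *Assume* (C1), (C2) *and one of the two hypotheses of Lemma 2.4. Let $S_D\ne\emptyset$ or let $\mathcal M$ be bounded. If $S\setminus S_D$ has zero length, for example if it is countable, then Algorithms 1 and 2 converge strongly to a point $r^*\in S$. If $S=S_D$, then $r^*=P_S(g(r^*))$.*

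**Remark 3.12.** The formula for $t_n$ was used only to prove (4) and the boundedness of $\{t_n\}$. Tseng's step $t_n=y_n+\rho_n(\mathcal K(x_n)-\mathcal K(y_n))$ satisfies $\|t_n-y_n\|\le\theta_n\|x_n-y_n\|$. For $q$ admissible at step $n$, it also satisfies
$$\|t_n-q\|^2\le\|x_n-q\|^2-(1-\theta_n^2)\|x_n-y_n\|^2$$
(see [17, (4.4)–(4.6)]). These two inequalities give both properties. Hence all results of this section also hold with Tseng's step.

## 4 Illustrations

The following examples are treated analytically. The first has uncountably many non-Minty solutions and an operator that is not weakly continuous.

**Example 4.1.** Let $\mathcal M=\mathcal E=\ell_2$, with orthonormal basis $\{\mathbf e_k\}$. Let $\Gamma$ be the set of points $s\mathbf e_1$ with $s$ in the middle-thirds Cantor set, and put
$$\mathcal K(x)=\min\{1,\operatorname{dist}(x,\Gamma)\}\,\frac{x+\mathbf e_1}{\max\{1,\|x+\mathbf e_1\|\}}.$$

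Both factors are 1-Lipschitz and bounded by 1, so (C2) holds. Condition (C1) holds because $\mathcal K$ is the monotone map $x\mapsto x+\mathbf e_1$ multiplied by a nonnegative function. The operator is not sequentially weakly continuous, since $\mathcal K(\mathbf e_k)\rightharpoonup\mathbf e_1/\sqrt2\ne\mathcal K(0)$.

If $\mathcal K(y_k)\to0$, the distance from $y_k$ to the compact set $\Gamma\cup\{-\mathbf e_1\}$ tends to zero. Hence $\widehat S=S=\Gamma\cup\{-\mathbf e_1\}$. Clearly $-\mathbf e_1\in S_D$, and testing with $y=-\mathbf e_1/2$ shows that $\Gamma\cap S_D=\emptyset$. Thus $Z=\Gamma$ has zero length, and both algorithms converge strongly from every starting point.

The limit can be a non-Minty solution. Take $g\equiv u_1=2\mathbf e_1$, $\rho_1\le1$ and $\varphi_n\equiv0$. The iterates of Algorithm 1 stay in $\{s\mathbf e_1:s\ge1\}$, so their limit is $\mathbf e_1\in Z$.

The second example shows that (C3) cannot be relaxed to a positive bound on the length.

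**Example 4.2.** Identify $\mathcal M=\mathcal E=\mathbb R^2$ with $\mathbb C$. Let $\Sigma=[1,2]\subset\mathbb R$, and define
$$\psi(x)=\frac{\min\{1,\operatorname{dist}(x,\Sigma)\}}{\max\{1,|x|\}},\qquad\mathcal K(x)=i\psi(x)x,\qquad g\equiv a=4+i.$$

As before, $\mathcal K$ is 2-Lipschitz and quasimonotone, since $x\mapsto ix$ is monotone. We have $S=\{0\}\cup\Sigma$ and $0\in S_D$. Testing with $y=-i$ shows that $S_D=\{0\}$, so $Z=\Sigma$.

**Claim.** *There is $\bar\rho>0$ with the following property. Let $\rho_1\le\min\{\bar\rho,\mu/2\}$, let $\varphi_n\equiv0$, and let $\{\gamma_n\}$ be any sequence permitted in Step 0. If $|u_1|$ is large enough, then Algorithm 1 does not converge.*

**Proof.** Take $\bar\rho\le1/4$. The step size is constant, $\rho_n=\rho=\rho_1$, and $\mathcal E_n=\mathcal E$. One iteration with parameter $\gamma$ maps $x$ to $x^+$, where
$$y=(1-i\rho\psi(x))x,\qquad t=(1-i\tau-\rho\psi(x)\tau)x,\qquad x^+=(1-\gamma)t+\gamma a,$$
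and $\tau=\rho\psi(y)\in[0,\rho]$. Since $|\mathcal K|\le\min\{1,\operatorname{dist}(\cdot,\Sigma)\}$, we have

$$\max\{|y-x|,|t-x|\}\le\min\{\rho,\tfrac12\operatorname{dist}(x,\Sigma)\}.\tag{13}$$

Below, $\bar\rho$ is chosen small, and then $\gamma\le\bar\gamma$ with $\bar\gamma$ small depending on $\rho$.

*An increasing quantity.* Let $\alpha=1/30$ and $B(x)=\operatorname{Re}[(1+i\alpha)(a/x-1)]$. For $1\le|x|\le3$, expanding the principal logarithm gives
$$R(x):=\operatorname{Re}\big[(1+i\alpha)\operatorname{Log}(x^+/x)\big]=\alpha\tau+\gamma B(x)+O\big((\rho+\gamma)(\tau+\gamma)\big),$$
with an absolute constant in the error term. Hence, for small $\bar\rho$ and $\bar\gamma$,
$$R(x)\ge\tfrac12\alpha\tau+\gamma\big(B(x)-\tfrac14\big).$$

On $\Sigma$ we have $B(x)=(4-\alpha)/x-1>1/2$. So there is $\delta\in(0,1)$ with $B(x)\ge1/2$ whenever $\operatorname{dist}(x,\Sigma)\le\delta$. At the other points of the annulus, (13) gives $\tau\ge\rho\delta/8$, and $B$ is bounded. After decreasing $\bar\gamma$, we obtain

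$$R(x)\ge\gamma/4\qquad\text{for }1\le|x|\le3.\tag{14}$$

*An invariant set.* Let $\vartheta(x)\in[0,2\pi)$ be the argument of $x\ne0$, and put
$$V(x)=\log|x|-\alpha\vartheta(x),\qquad D=\{x\ne0:V(x)\ge\log1.5\}.$$
Since $2\pi\alpha<\log(1.9/1.5)$,
$$\{|x|\ge1.9\}\subset D\subset\{|x|\ge1.5\}.$$

We show that $x\in D$ implies $x^+\in D$. If $|x|>3$, then $|x^+|\ge(1-\gamma)(3-\rho)-\gamma|a|\ge1.9$. Let $|x|\le3$. We have
$$\vartheta(x^+)=\vartheta(x)+\operatorname{Arg}(x^+/x)+2\pi k$$
for some $k\in\{-1,0,1\}$, and $V(x^+)-V(x)=R(x)-2\pi\alpha k$. If $k\le0$, then $x^+\in D$ by (14).

If $k=1$, then $\vartheta(x)<|\operatorname{Arg}(x^+/x)|=O(\rho+\gamma)$. Hence $\operatorname{Re}x>1+\rho$ and $\operatorname{Im}x\ge0>\operatorname{Im}x^+$. Since $\operatorname{Im}a>0$, it follows that $\operatorname{Im}t<0$. So $t\neq x$, and the segment $[x,t]$ meets the real axis at a point $b>1$. By (13), $x\notin\Sigma$ and $b\notin\Sigma$. Thus $b>2$, and $|x^+|\ge2-\rho-\gamma|a-t|\ge1.9$. Again $x^+\in D$.

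*Nonconvergence.* Choose $N$ with $\gamma_n\le\bar\gamma$ for $n\ge N$. At every step, $|u_{n+1}|\ge(1-\gamma_n)(|u_n|-\rho)-|a|$. So $|u_N|\ge1.9$ if $|u_1|$ is large, and then $u_n\in D$ for all $n\ge N$.

Suppose that $u_n\to z$. Theorem 3.9 gives $z\in S$, and $|z|\ge1.5$, so $z\in[1.5,2]$. The function $\operatorname{Re}[(1+i\alpha)\operatorname{Log}x]$ is continuous near $z$. By (14), it increases by at least $\gamma_n/4$ at every sufficiently late step. This contradicts $\sum\gamma_n=\infty$. □

The maps $x\mapsto x^+$ are bi-Lipschitz, because $x\mapsto x-t$ has Lipschitz constant at most $2\rho(1+2\rho)<1$. Hence, for almost every $u_1$, no iterate lies in $S$, and a stopping test is never triggered.

Replacing $\mathcal K$ by $\mathcal K(\cdot+a)$ gives the same failure for Algorithm 2 with $\chi_n\equiv0$. Replacing $\mathcal K$ and $a$ by $\lambda\mathcal K(\cdot/\lambda)$ and $\lambda a$ makes $Z$ a segment of any length $\lambda>0$. All these problems satisfy the hypotheses of Theorems 3.5–3.8 in [16].

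The last example shows that $S\neq\emptyset$ cannot replace boundedness in Theorem 3.10.

**Example 4.3.** Let $\mathcal M=\mathcal E=\mathbb R$ and $\mathcal K(x)=\min\{x^2,1\}$. Then (C1)–(C3) hold, $S=Z=\{0\}$ and $S_D=\emptyset$. For $g\equiv u_1=-1$, Algorithm 1 gives $u_n\le-1$ for all $n$. The sequence does not converge to the solution, and so it is unbounded.

## 5 Conclusion

For Lipschitz continuous quasimonotone operators, the viscosity-type and inertial subgradient extragradient methods can be analyzed without weak continuity and without excluding zeros of the operator. When a Minty solution exists, their weak and strong convergence are equivalent. When the non-Minty asymptotic solutions have zero length, every bounded run converges strongly to a solution. An arbitrarily short segment of such points can prevent convergence. We do not claim that (C3) is necessary for each individual operator, and it remains to be seen which larger sets $Z$ can be allowed under additional structure, for example when $\mathcal K$ is a gradient.

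## References

[1] T. O. Alakoya, O. T. Mewomo, and Y. Shehu, *Strong convergence results for quasimonotone variational inequalities*, Math. Methods Oper. Res. **95** (2022), 249–279.

[2] D. Aussel and N. Hadjisavvas, *On quasimonotone variational inequalities*, J. Optim. Theory Appl. **121** (2004), 445–450.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[4] M. Benaïm, J. Hofbauer, and S. Sorin, *Stochastic approximations and differential inclusions*, SIAM J. Control Optim. **44** (2005), 328–348.

[5] Y. Censor, A. Gibali, and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[6] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann. **142** (1961), 305–310.

[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

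[8] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon **12** (1976), 747–756.

[9] G. Kumar, S. Soe, and V. Vetrivel, *Weak convergence of projection algorithm with momentum terms and new step size rule for quasimonotone variational inequalities*, arXiv:2505.06170, 2025.

[10] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.

[11] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[13] A. E. Ofem, A. A. Mebawondu, G. C. Ugwunnadi, H. Işık, and O. K. Narain, *A modified subgradient extragradient algorithm-type for solving quasimonotone variational inequality problems with applications*, J. Inequal. Appl. **2023** (2023), Article 73.

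[14] S. Reich, *A weak convergence theorem for the alternating method with Bregman distances*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 313–318.

[15] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[16] H. ur Rehman, P. Kumam, M. Ozdemir, I. Yildirim, and W. Kumam, *A class of strongly convergent subgradient extragradient methods for solving quasimonotone variational inequalities*, Demonstr. Math. **56** (2023), DOI: 10.1515/dema-2022-0202.

[17] M. Wang, H. Liu, and J. Yang, *A reconsideration of quasimonotone variational inequality problems*, arXiv:2506.09389, 2025.

[18] M. Ye and Y. He, *A double projection method for solving variational inequalities without monotonicity*, Comput. Optim. Appl. **60** (2015), 141–150.

[19] L. Zheng, *A double projection algorithm for quasimonotone variational inequalities in Banach spaces*, J. Inequal. Appl. **2018** (2018), DOI: 10.1186/s13660-018-1852-2.
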